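\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\fP}{\mathfrak P}
\newcommand{\fC}{\mathfrak C}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ul}{\underline}

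\title[Zero-Sum MFTG on a Shared Population]{Zero-Sum Mean-Field Type Games on a Shared Population:\\ Existence of the Value and Sharp Rate of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mean field type games, Zero sum games, Mixed strategies, Propagation of chaos}

\begin{document}

\begin{abstract}
This paper deals with nonlinear zero-sum mean-field type games (ZSMFTG) in which two decision makers act simultaneously on every agent of the same population. Time is discrete, the action sets are finite, there is a common noise, and the coefficients are only measurable with respect to the state, which lies in an arbitrary standard Borel space. It is proved that the mean-field game has a value in mixed strategies, that this value is the limit of the values of the $N$-agent games, and that near-optimal mean-field strategies can be used with $N$ agents. The worst-case error is shown to be $N^{-\Theta(1/T)}$ over a horizon $T$, and $\exp(-\Theta(\sqrt{\log N}))$ under an infinite-horizon discounted utility. In particular there is no algebraic rate of convergence, however small the discount factor. The lower bound holds for a game with four actions per player and deterministic, uncoupled dynamics. In contrast, for interactions through finitely many means, the rate $N^{-1/2}$ holds up to a logarithm at every finite horizon if the players move in turn or control different agents.
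\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Systems with very many interacting agents arise in economics, engineering and multi-agent reinforcement learning. They are commonly studied by sending the number $N$ of agents to infinity. Depending on who takes the decisions, one obtains a mean-field game, a mean-field control problem \cite{CD}, or a mean-field type game (MFTG), in which a few decision makers steer the population. Solving the limiting model, or learning it from a simulator with finitely many agents, is useful only if the two systems are close.

Carmona, Hamidouche, Lauri\`ere and Tan \cite{CHLT} considered a zero-sum MFTG with a distinctive feature: the population is \emph{shared}. At each step, both decision makers prescribe an action to each agent, and the agents interact through the means of the states and of the actions. These authors formulate the $N$-agent game, pass formally to the limit, and compute a saddle point in pure strategies in the linear-quadratic case. They name non-LQ models as a direction for future work. For such models a pure saddle point usually does not exist, so each player has to randomize at the level of the whole population. Three questions then come before any algorithm. Does the mean-field game have a value? Is it the limit of the $N$-agent values? How many agents does the approximation need?

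The available answers rely on the size or the geometry of the state space. With one decision maker, Motte and Pham \cite{MP} bound the error by a power of the Wasserstein rate of empirical measures, for Lipschitz coefficients on a compact space. For two teams with finitely many states, Guan, Afshari and Tsiotras \cite{GAT} obtain the rate $N^{-1/2}$ for the upper and lower values; see also \cite{KM,SSL} for finite state spaces, and \cite{SSY} for the role of common randomness. Lambrecht and Lauri\`ere \cite{LL} introduce randomization at the level of each team and prove the existence of equilibria for a class of games on compact spaces, but they do not treat the finite-agent limit. In continuous time, the zero-sum problem is studied in \cite{CP}. Without control, on the other hand, propagation of chaos holds for bounded measurable interactions, see e.g.\ \cite{Lacker}. One may hope that games, too, converge at a rate that does not depend on the state space.

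We show here that such a rate exists, and that it is much slower than one would expect. We assume that the action sets are finite and that the utility is bounded, so our setting does not contain the linear-quadratic model. We assume no continuity in the state and no nondegeneracy of the noise. We prove that the mean-field game has a value. For the error $\cE_T(N)$ between the two values over a horizon $T$, we prove
\begin{equation}\label{eq:intro-up}
\cE_T(N)\le C^{T}N^{-1/(4T+4)},\qquad \cE_\infty(N)\le Ce^{-c\sqrt{\log N}},
\end{equation}
with constants independent of the state space. We then construct one game, on a countable state space, such that for all large $N$
\begin{equation}\label{eq:intro-low}
\cE_T(N)\ge N^{-200/T}\quad(T\ge200),\qquad \cE_\infty(N)\ge e^{-C\sqrt{\log N}}.
\end{equation}
Thus an accuracy $\varepsilon$ in the discounted problem requires $\exp(\Theta(\log^2(1/\varepsilon)))$ agents in the worst case. In this game the dynamics does not depend on the mean field. The cause is therefore not the instability of the mean-field flow that drives the lower bound of \cite{YGH}. The cause is simultaneous play on the same agents: within the same class of interactions, the phenomenon disappears if the players move in turn or control separate coalitions.

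The proofs borrow from theoretical computer science. For \eqref{eq:intro-up}, we approximate the value functions by polynomials of the distribution. The main step is a sampling inequality in the spirit of \cite{AFKK}, obtained with the conditioning technique of \cite{Montanari,RT}. For \eqref{eq:intro-low}, one player forces the \emph{mixed strategy} of the other to be, on each agent, a pseudo-codeword in the sense of linear programming decoding \cite{FWK}. The code is analysed one coordinate at a time, as in the sum-check protocol \cite{LFKN}. The idea that competing players can compress many rounds of verification into one goes back to \cite{FK}.

Section~\ref{sec:model} formulates the two games, and Section~\ref{sec:setup} collects the probabilistic estimates. Section~\ref{sec:value} proves the existence of the value and the upper bounds, see Theorems~\ref{thm:value} and~\ref{thm:upper} and Corollary~\ref{cor:strategies}. Section~\ref{sec:lower} proves the lower bounds, see Theorem~\ref{thm:lower}. Games with separate control are discussed in Section~\ref{sec:separate}, and Section~\ref{sec:conclusion} contains final comments.

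\section{Model and Problem Formulation}\label{sec:model}

We first describe the game with $N$ agents, and then its mean-field version. For a standard Borel space $S$, let $\cP(S)$ be the set of probability measures on $S$, and let $\tv(\mu,\mu')=\sup_D|\mu(D)-\mu'(D)|$. The empirical measure of a vector $\ul s$ is denoted by $\mu_{\ul s}$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|$ for the Euclidean norm.

\subsection{$N$-agent problem}

The state space $X$ is standard Borel, the action sets $A$ and $B$ are finite, and $Z=X\times A\times B$. If $\xi\in\cP(Z)$ is the distribution of states and actions, an agent at $z\in Z$ feels the mean field
\[
m(z,\xi)=\int\phi(z,z')\,\xi(dz')\in\RR^k .
\]
Interactions through means, as in \cite{CHLT}, correspond to $\phi(z,z')=\phi(z')$.

At time $t$, both players observe the states $\ul x_t\in X^N$ and the past. They choose $\ul a_t\in A^N$ and $\ul b_t\in B^N$ simultaneously, possibly at random. Let $z_t^i=(x_t^i,a_t^i,b_t^i)$ and $\xi_t=\mu_{\ul z_t}$. The common noise $(\epsilon^0_t)_{t\ge1}$ is an i.i.d.\ sequence, uniform on $[0,1]$. Given $\ul z_t$ and $\epsilon^0_{t+1}$, the new states are drawn independently according to
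\begin{equation}\label{eq:dyn}
x^i_{t+1}\sim P\big(\cdot\,|\,z^i_t,m(z^i_t,\xi_t),\epsilon^0_{t+1}\big).
\end{equation}
Player 1 minimizes and player 2 maximizes
\begin{equation}\label{eq:utility}
\EE\sum_{t=0}^{T-1}\gamma^t\,\bar c(\xi_t),\qquad \bar c(\xi)=\int c\big(z,m(z,\xi)\big)\,\xi(dz).
\end{equation}
Here $\gamma\in(0,1]$, and $\gamma<1$ whenever $T=\infty$. The following is assumed throughout.

\begin{assumption}\label{ass:main}
The maps $\phi,c,P$ are Borel, $|\phi|\le1$, $|c|\le1$, and for all $z,m,m',e$,
\[
|c(z,m)-c(z,m')|\le L|m-m'|,\qquad \tv\big(P(\cdot|z,m,e),P(\cdot|z,m',e)\big)\le L|m-m'|.
\]
\end{assumption}

The condition on $P$ holds for any dynamics that does not depend on $m$. It also holds for an additive nondegenerate Gaussian idiosyncratic noise and a drift that is Lipschitz in $m$. We set
\[
\Lambda=2+2L,\qquad h=\log\max(|A|,|B|,3).
\]

For a bounded Borel function $F$ on $X^N$, let $Q^NF(\ul z)=\bar c(\mu_{\ul z})+\gamma\,\EE F(\ul x')$, where $\ul x'$ is drawn from $\ul z$ by \eqref{eq:dyn}. Let $\cT^NF(\ul x)$ be the mixed value of the matrix game $Q^NF(\ul x,\cdot,\cdot)$. By Shapley's argument \cite{Shapley}, the $N$-agent game has the value $V^N_T=(\cT^N)^T0$ for finite $T$, and $V^N_\infty$ is the fixed point of $\cT^N$.

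\subsection{Mean-field problem}

The state is now a distribution $\mu_t\in\cP(X)$. A \emph{rule} is a Borel kernel $\pi(a|x)$ for player 1, or $\rho(b|x)$ for player 2. Two rules determine
\[
(\mu\otimes\pi\otimes\rho)(dx,a,b)=\mu(dx)\,\pi(a|x)\,\rho(b|x).
\]
If the rules $\pi_t,\rho_t$ are used at time $t$, then $\xi_t=\mu_t\otimes\pi_t\otimes\rho_t$ and
\[
\mu_{t+1}=\Phi(\xi_t,\epsilon^0_{t+1}),\qquad \Phi(\xi,e)=\int P\big(\cdot\,|\,z,m(z,\xi),e\big)\,\xi(dz).
\]
The utility is again \eqref{eq:utility}. A \emph{strategy} specifies the rule at time $t$ as a jointly Borel function of $x$, of the history $(\mu_0,\xi_0,\epsilon_1^0,\dots,\mu_t)$, and of a fresh private uniform random variable. A \emph{mixed action} is a random rule taking finitely many values. For a bounded Borel function $U$ on $\cP(X)$, let
\[
QU(\xi)=\bar c(\xi)+\gamma\int_0^1U(\Phi(\xi,e))\,de,\qquad \widehat U(\ul x)=U(\mu_{\ul x}).
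\]
Our goal is to show that this game has a value $V_T(\mu_0)$, and to estimate
\begin{equation}\label{eq:error}
\cE_T(N)=\max\Big\{\|V^N_T-\widehat V_T\|,\ \sup_{\mu\in\cP(X)}\Big|\int V_T^N\,d\mu^{\otimes N}-V_T(\mu)\Big|\Big\}.
\end{equation}

\section{Probabilistic setup}\label{sec:setup}

Since $X$ carries no useful metric, we measure the regularity of a function on $\cP(X)$ by the number of samples needed to evaluate it.

\subsection{Polynomials of a distribution}

\begin{definition}
A bounded Borel function $F$ on $S^n$ is \emph{$K$-stable} if changing one coordinate changes $F$ by at most $K/n$. We denote by $\fP_S(K,n)$ the set of \emph{polynomials} $p(\mu)=\int F\,d\mu^{\otimes n}$ with $F$ $K$-stable. The closure of $\bigcup_{K,n}\fP_S(K,n)$ in the supremum norm is denoted by $\fC_S$.
\end{definition}

\begin{lemma}\label{lem:poly}
Let $p\in\fP_S(K,n)$ be associated with $F$. Then $p$ is $K$-Lipschitz for $\tv$. Moreover:
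\begin{enumerate}
\item[(i)] if $s^1,\dots,s^N$ are independent and the average of their laws is $\mu$, then $|\EE p(\mu_{\ul s})-p(\mu)|\le Kn/N$;
\item[(ii)] if $s^1,\dots,s^N$ are exchangeable and $n\le N$, then $|\EE p(\mu_{\ul s})-\EE F(s^1,\dots,s^n)|\le Kn/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Lipschitz bound follows by coupling each coordinate optimally. Next, $\EE p(\mu_{\ul s})=\EE F(s^{I_1},\dots,s^{I_n})$ for i.i.d.\ uniform indices $I_1,\dots,I_n$. On average at most $n^2/N$ of these indices repeat an earlier one. For (i), replace each repeated variable by an independent copy; the resulting variables are i.i.d.\ with law $\mu$. For (ii), replace the repeated indices by distinct unused ones. Each replacement costs at most $K/n$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $U\in\fP_X(K,n)$ be associated with $F$. Then $Q^nF$ is $(\Lambda+(\Lambda-1)K)$-stable, and for all $\xi\in\cP(Z)$,
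\begin{equation}\label{eq:step1}
\Big|\int Q^nF\,d\xi^{\otimes n}-QU(\xi)\Big|\le\frac{3L(1+K)}{\sqrt n}.
\end{equation}
If $z^1,\dots,z^N$ are independent and the average of their laws is $\xi$, then
\begin{equation}\label{eq:step2}
\big|\EE\,Q^N\widehat U(\ul z)-QU(\xi)\big|\le\frac{3L(1+K)}{\sqrt N}+\frac{Kn}N.
\end{equation}
\end{lemma}

\begin{proof}
Changing one of $n$ agents moves the mean field of each other agent by at most $2/n$. Hence $\bar c$ changes by at most $(2+2L)/n$. The two vectors of new states can be coupled so that on average at most $1+2L$ coordinates differ. This proves the stability.

Let $z^1,\dots,z^N$ be independent with laws $\xi^1,\dots,\xi^N$ of average $\xi$. We have
\[
m(z^i,\mu_{\ul z})-m(z^i,\xi)=\frac1N\sum_{j=1}^N\Big(\phi(z^i,z^j)-\int\phi(z^i,\cdot)\,d\xi^j\Big).
\]
Given $z^i$, the terms with $j\ne i$ are independent and centered, with second moment at most $1$. The expected norm is thus at most $N^{-1/2}+2/N\le3N^{-1/2}$. Let $\ul x''$ be drawn as in \eqref{eq:dyn}, but with $m(z^i,\xi)$ in place of $m(z^i,\mu_{\ul z})$. Coupling $\ul x'$ and $\ul x''$ coordinate by coordinate gives, for every $K$-stable $G$ on $X^N$,
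\[
\big|\EE\,Q^NG(\ul z)-\bar c(\xi)-\gamma\,\EE G(\ul x'')\big|\le3L(1+K)/\sqrt N .
\]
Given the common noise $e$, the coordinates of $\ul x''$ are independent with average law $\Phi(\xi,e)$. Taking $N=n$, $G=F$ and $\xi^i=\xi$ yields \eqref{eq:step1}. Taking $G=\widehat U$ and using Lemma~\ref{lem:poly}(i) yields \eqref{eq:step2}.
\end{proof}

\begin{remark}\label{rem:meas}
The functions in $\fC_S$ are Borel and uniformly continuous for $\tv$. Fix a countable algebra generating the Borel sets of $X$. Call a rule \emph{simple} if it has rational entries and is constant on the cells of a finite partition from this algebra. Simple rules are dense among all rules in $L^1(\mu)$, for every $\mu$. Hence the one-stage optimizations below can be restricted to simple rules and their rational mixtures, which form a countable set. The optimal values are therefore Borel in $\mu$. A Borel $\varepsilon$-optimal choice is obtained by taking the first one in a fixed enumeration.
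\end{remark}

\subsection{A sampling inequality}

A player facing finitely many agents can adapt her actions to the sample. The next result bounds what she gains. We use the chain rule for the relative entropy $\KL$, and Pinsker's inequality $2\tv^2\le\KL$, see \cite{BLM}.

\begin{proposition}\label{prop:sampling}
Let $p\in\fP_{X\times B}(K,n)$ and $p^*(\mu)=\sup_\rho p(\mu\otimes\rho)$. Let $r\ge2$ be an integer, let $N=nr^2$, and let $x^1,\dots,x^N$ be i.i.d.\ with law $\mu$. Then
\[
\EE\,p^*(\mu_{\ul x})\le p^*(\mu)+3K\sqrt{h/r}.
\]
\end{proposition}

\begin{proof}
Let $F$ be associated with $p$. Fix $\ul x$ and $\rho$, and draw the actions $b^i\sim\rho(\cdot|x^i)$ independently. Lemma~\ref{lem:poly}(i) shows that $p^*(\mu_{\ul x})\le\max_{\ul b}p(\mu_{(\ul x,\ul b)})+K/r^2$. Now let $\ul b$ be a maximizer, and permute the pairs $s^i=(x^i,b^i)$ uniformly at random. They become exchangeable, and the $x^i$ remain i.i.d. By Lemma~\ref{lem:poly}(ii),
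\begin{equation}\label{eq:samp1}
\EE\,p^*(\mu_{\ul x})\le\EE F(s^{l+1},\dots,s^{l+n})+2K/r^2\qquad(0\le l\le N-n).
\end{equation}

For $0\le i<N$, let $\nu_i$ be the conditional law of $s^{i+1}$ given $s^1,\dots,s^i$. It is also the conditional law of $s^N$, so $(\nu_i)$ is a martingale. Let $\lambda$ be the product of $\mu$ and the uniform law on $B$, and let $D_i=\EE\,\KL(\nu_i\|\lambda)$. The law of $\ul s$ has a density at most $|B|^N$ with respect to $\lambda^{\otimes N}$. The chain rule and the martingale property give
\[
\sum_{i<N}D_i\le Nh,\qquad D_i-D_l=\EE\,\KL(\nu_i\|\nu_l)\ge0\quad(l\le i).
\]
Since $nr\le N/2$, we get $D_{nr}\le2h$. So there is $l\in\{0,n,\dots,(r-1)n\}$ with $D_{l+n}-D_l\le2h/r$. By Pinsker's inequality, $\EE\,\tv(\nu_{l+i},\nu_l)\le\sqrt{h/r}$ for $0\le i<n$.

Let $G_i=\int F(s^{l+1},\dots,s^{l+i},\cdot)\,d\nu_l^{\otimes(n-i)}$. Given $s^1,\dots,s^{l+i}$, the expectation of $G_{i+1}-G_i$ is the integral against $\nu_{l+i}-\nu_l$ of a function with oscillation at most $K/n$. Summing over $i$, we obtain
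\begin{equation}\label{eq:samp2}
\EE F(s^{l+1},\dots,s^{l+n})\le\EE\,p(\nu_l)+K\sqrt{h/r}.
\end{equation}

It remains to compare the first marginal $\nu_l^X$ with $\mu$. The mutual information between $(x^i)_{i>l}$ and $(s^i)_{i\le l}$ is at most $lh$, because $(x^i)_{i\le l}$ is independent of $(x^i)_{i>l}$ and $(b^i)_{i\le l}$ takes at most $|B|^l$ values. As the $x^i$ are independent, this information is at least the sum over $i>l$ of the informations between $x^i$ and $(s^1,\dots,s^l)$. Therefore
\[
\EE\,\KL(\nu_l^X\|\mu)\le\frac{lh}{N-l}\le\frac{2h}r .
\]
Disintegrating $\nu_l$ shows that $p(\nu_l)\le p^*(\mu)+K\tv(\nu_l^X,\mu)$. Hence $\EE\,p(\nu_l)\le p^*(\mu)+K\sqrt{h/r}$. We conclude with \eqref{eq:samp1}, \eqref{eq:samp2} and $2/r^2\le\sqrt{h/r}$.
\end{proof}

\section{Value of the game and mean-field limit}\label{sec:value}

We study one-stage games first, and then iterate. We use the following case of Sion's theorem \cite{Sion}: if $D$ and $D'$ are convex subsets of topological vector spaces, $D$ is compact, and $f$ is affine and continuous in each variable separately, then $\min_D\sup_{D'}f=\sup_{D'}\min_Df$.

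\subsection{One-stage games}

\begin{lemma}\label{lem:val}
Let $W\in\fC_Z$. For every $\mu$, the game $(\pi,\rho)\mapsto W(\mu\otimes\pi\otimes\rho)$ has a value $\val W(\mu)$ in mixed actions, and $\val W\in\fC_X$. If $W\in\fP_Z(K,n)$ and $r\ge2$ is an integer, there is $U\in\fP_X(K,nr^2)$ such that
\[
\|U-\val W\|\le3K\sqrt{h/r}.
\]
\end{lemma}

\begin{proof}
Let $W\in\fP_Z(K,n)$. Then $W(\mu\otimes\pi\otimes\rho)$ is a bounded bilinear form of the product kernels $\pi^{\otimes n}\in L^2(\mu^{\otimes n})^{A^n}$ and $\rho^{\otimes n}\in L^2(\mu^{\otimes n})^{B^n}$. The closed convex hulls of these two families are weakly compact, so Sion's theorem applies to them. Finite convex combinations are dense in these hulls for the norm. Hence the value exists in mixed actions. It is Borel by Remark~\ref{rem:meas}. It is $K$-Lipschitz, because $\mu\mapsto W(\mu\otimes\pi\otimes\rho)$ is $K$-Lipschitz for all rules. Consequently
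\[
U(\mu)=\int\val W(\mu_{\ul x})\,\mu^{\otimes nr^2}(d\ul x)
\]
belongs to $\fP_X(K,nr^2)$.

Fix $\mu$, and let $\pi$ be an $\varepsilon$-optimal mixed action of player 1 at $\mu$. For $\zeta\in\cP(X\times B)$, let $p(\zeta)=\EE\,W(\zeta(dx,b)\pi(a|x))$. Then $p\in\fP_{X\times B}(K,n)$. We have $\val W\le p^*$ everywhere, and $p^*(\mu)\le\val W(\mu)+\varepsilon$. Proposition~\ref{prop:sampling} gives $U(\mu)\le\val W(\mu)+\varepsilon+3K\sqrt{h/r}$. Exchanging the players gives the opposite bound, and we let $\varepsilon\to0$.

Letting $r\to\infty$ shows that $\val W\in\fC_X$. Finally, the upper and lower values in mixed actions are $1$-Lipschitz in $W$, so the first assertion extends to $\fC_Z$.
\end{proof}

\subsection{Existence of the value}

By \eqref{eq:step2} with i.i.d.\ variables and $N\to\infty$, the operator $Q$ maps polynomials into $\fC_Z$, and hence maps $\fC_X$ into $\fC_Z$. Thus
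\[
\cT U=\val(QU)
\]
defines a map from $\fC_X$ to itself, which is $\gamma$-Lipschitz for $\|\cdot\|$. Let $V_T=\cT^T0$, and let $V_\infty$ be the fixed point of $\cT$ when $\gamma<1$.

A Borel choice of a mixed action $\pi_\mu$ for each $\mu$ is called \emph{$\varepsilon$-conserving} if
\begin{equation}\label{eq:conserving}
\sup_\rho\EE\,QV_\infty(\mu\otimes\pi_\mu\otimes\rho)\le V_\infty(\mu)+\varepsilon\qquad\text{for all }\mu,
\end{equation}
and similarly for player 2. Such choices exist for every $\varepsilon>0$, by Remark~\ref{rem:meas}.

\begin{theorem}\label{thm:value}
For every $T\le\infty$ and every $\mu_0$, the mean-field game has the value $V_T(\mu_0)$. For $T=\infty$, every $\varepsilon$-conserving choice is an $\varepsilon/(1-\gamma)$-optimal stationary strategy.
\end{theorem}

\begin{proof}
Let player 1 use an $\varepsilon$-conserving choice, against any strategy. Condition on the history and on the current private variable of player 2. Then \eqref{eq:conserving} gives
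\[
\EE\big[\bar c(\xi_t)+\gamma V_\infty(\mu_{t+1})\big]\le\EE V_\infty(\mu_t)+\varepsilon .
\]
Multiplying by $\gamma^t$ and summing, the utility is at most $V_\infty(\mu_0)+\varepsilon/(1-\gamma)$. The argument for player 2 is symmetric. For finite $T$, use at time $t$ an $\varepsilon$-optimal mixed action for $QV_{T-t-1}$.
\end{proof}

\subsection{Rate of convergence}

A mixed action is \emph{implemented} with $N$ agents as follows: the player draws the rule $\pi$, and then draws the actions $a^i\sim\pi(\cdot|x^i)$ independently. Fix $\ul x$ and $\ul b$, and choose $\rho$ with $\mu_{(\ul x,\ul b)}=\mu_{\ul x}\otimes\rho$. Given $\pi$, the variables $z^i$ are independent with average law $\mu_{\ul x}\otimes\pi\otimes\rho$. For $U\in\fP_X(K,n)$, \eqref{eq:step2} therefore yields
\begin{equation}\label{eq:implement}
\max_{\ul b}\EE\,Q^N\widehat U(\ul x,\ul a,\ul b)\le\sup_\rho\EE\,QU(\mu_{\ul x}\otimes\pi\otimes\rho)+\frac{3L(1+K)}{\sqrt N}+\frac{Kn}N .
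\end{equation}
The symmetric inequality holds for player 2.

\begin{theorem}\label{thm:upper}
For all finite $T$ and all $N$,
\[
\cE_T(N)\le50\sqrt h\,\Lambda^{T+1}N^{-1/(4T+4)} .
\]
If $\gamma<1$, there is a constant $C$, depending only on $\gamma$, such that
\[
\cE_\infty(N)\le C\sqrt h\,\delta_N,\qquad \delta_N=\exp\bigg(-\frac{\log(1/\gamma)}{2\sqrt{\log(\Lambda/\gamma)}}\sqrt{\log N}\bigg).
\]
\end{theorem}

\begin{proof}
Let $r=\lfloor N^{1/(2T+2)}\rfloor$. If $r<2$, the first bound follows from $\cE_T(N)\le2T$. Assume $r\ge2$, and set $\eta=\sqrt{h/r}$, $K_t=\Lambda^{t+1}$ and $n_t=r^{2t+1}$. Both $\Lambda+(\Lambda-1)K_t$ and $L(1+K_t)$ are at most $K_{t+1}$.

We construct $U_t\in\fP_X(K_t,n_t)$, starting from $U_0=0$. By Lemma~\ref{lem:step}, $QU_t$ is within $3K_{t+1}\eta$ of an element of $\fP_Z(K_{t+1},n_t)$. Applying Lemma~\ref{lem:val} to this element gives $U_{t+1}$ with
\[
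\|U_{t+1}-\cT U_t\|\le6K_{t+1}\eta .
\]
For $t\le T$ we have $n_t/N\le1/r$. So the error term in \eqref{eq:implement} for $U_t$ is at most $4K_{t+1}\eta$. Using that inequality for both players,
\[
\|\cT^N\widehat U_t-\widehat{\cT U_t}\|\le4K_{t+1}\eta .
\]
The maps $\cT$ and $\cT^N$ are $1$-Lipschitz, and $\sum_{t<T}K_{t+1}\le2K_T$. Hence
\begin{equation}\label{eq:approx}
\|V_T-U_T\|\le12K_T\eta,\qquad\|V_T^N-\widehat U_T\|\le20K_T\eta .
\end{equation}
Lemma~\ref{lem:poly}(i) also gives $|\int\widehat U_T\,d\mu^{\otimes N}-U_T(\mu)|\le K_T\eta$. Thus $\cE_T(N)\le33K_T\eta$. The first bound follows since $r\ge\frac12N^{1/(2T+2)}$.

For the second bound, let $S=\lfloor(\log N/(4\log(\Lambda/\gamma)))^{1/2}\rfloor$, so that $\gamma^{S+1}\le\delta_N$. The case $S=0$ is trivial. Otherwise take $T=S-1$. Then $\Lambda^{T+1}N^{-1/(4T+4)}\le\gamma^S$, and it remains to use $\cE_\infty(N)\le\cE_T(N)+2\gamma^T/(1-\gamma)$.
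\end{proof}

\begin{corollary}\label{cor:strategies}
Let $T=\infty$. Suppose that at each time both players implement an $\varepsilon$-conserving choice, evaluated at the empirical measure of the states. This is a $C(\varepsilon+\sqrt h\,\delta_N)$-saddle point of the $N$-agent game among all strategies, from every initial configuration. The constant $C$ depends only on $\gamma$ and $L$.
\end{corollary}

\begin{proof}
Take $S$ as in the last proof. We may assume $S\ge1$, and then $r\ge2$ for $T=S-1$. Let $U$ be the corresponding polynomial $U_{S-1}$. By \eqref{eq:approx}, $\|V_\infty-U\|\le C\sqrt h\,\delta_N$, and the error term in \eqref{eq:implement} obeys the same bound. Combining \eqref{eq:conserving} and \eqref{eq:implement},
\[
\max_{\ul b}\EE\,Q^N\widehat V_\infty(\ul x,\ul a,\ul b)\le\widehat V_\infty(\ul x)+\varepsilon+C\sqrt h\,\delta_N .
\]
We sum over time as in Theorem~\ref{thm:value}, and argue in the same way for player 2.
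\end{proof}

\section{Sharpness of the rate}\label{sec:lower}

In the previous section, each stage multiplies the required number of agents by a power of the inverse accuracy. We now show that this really happens.

In our game, each agent holds a word and a sign. Player 2 claims that the signs are the values of a multilinear form at the words. For $N$ random agents this is true with high probability. For the infinite population it is false, since each word carries both signs. At each stage one letter is erased and player 2 rewrites the signs. At the end she pays for the remaining disagreement. Player 1 places bets on individual agents. These bets prevent player 2 from reducing the disagreement by more than a constant factor per stage, although the alphabet is very large.

\subsection{Notations and useful lemmas}

Let $q\ge8$ be a power of two, let $\FF$ be the field with $q^2$ elements, and let $M=q^{4q}$. Consider the polynomials over $\FF$ in $q$ variables with degree less than $q$ in each variable. They form a vector space over $\FF_2$, whose dual we denote by $E$.

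A \emph{line} is an axis-parallel line of $\FF^q$. There are $q^{2q-1}$ lines. The restrictions of our polynomials to a line are the $q^{2q}$ univariate polynomials of degree less than $q$. If $s$ is a point or a line, let $E_s\subset E$ be the subspace of forms that depend only on the restriction to $s$. The \emph{alphabet} is $\Omega=\bigcup_\ell E_\ell\setminus\{0\}$, where $\ell$ runs over the lines. Let $\varpi$ be the law on $\Omega$ obtained by choosing a uniform line $\ell$, and then a uniform nonzero element of $E_\ell$. Then $|\Omega|\le M$ and $\varpi(j)\ge1/M$ for all $j\in\Omega$. For a word $w$, $\varpi(w)$ denotes the product of the weights of its letters.

A vector $v\in\RR^\Omega$ is \emph{locally consistent} if, for every line $\ell$ and every restriction $f$ to $\ell$,
\begin{equation}\label{eq:consistent}
1+\sum_{i\in E_\ell\setminus\{0\}}v_i\,(-1)^{i(f)}\ge0 .
\end{equation}

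\begin{lemma}\label{lem:code}
Locally consistent vectors have entries in $[-1,1]$. If $v,v'$ are locally consistent, then for every $j\in\Omega$,
\[
\sum_{i\in\Omega}\varpi(i)(1-v_iv_i')\ge\frac18(1-v_jv'_j).
\]
\end{lemma}

\begin{proof}
Set $v_0=v_0'=1$ and fix a line $\ell$. By Fourier inversion, the left side of \eqref{eq:consistent}, divided by $|E_\ell|$, is the law of a random restriction $f$ such that $\EE(-1)^{i(f)}=v_i$ for $i\in E_\ell$. In particular $|v_i|\le1$. Let $f'$ be associated with $v'$ and independent of $f$.

For a point or a line $s$, let $d(s)$ be the average of $1-v_iv'_i$ over $i\in E_s$. Since $v_iv_i'=\EE(-1)^{i(f-f')}$ for $i\in E_\ell$,
\[
d(\ell)=\PP(f\ne f'),\qquad d(s)=\PP\big(f(s)\ne f'(s)\big)\ \ (s\in\ell),\qquad 1-v_iv_i'\le2d(\ell)\ \ (i\in E_\ell).
\]
Two distinct restrictions agree at fewer than $q$ of the $q^2$ points of $\ell$. Therefore
\begin{equation}\label{eq:line}
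\frac1{q^2}\sum_{s\in\ell}d(s)\ge\Big(1-\frac1q\Big)d(\ell),\qquad d(\ell)\ge\max_{s\in\ell}d(s).
\end{equation}
Take a line $\ell_0$ with $j\in E_{\ell_0}$ and a uniform point on it. Resample its other $q-1$ coordinates one after the other, applying \eqref{eq:line} each time. The final point is uniform in $\FF^q$. So the average of $d$ over all points is at least $(1-1/q)^qd(\ell_0)\ge d(\ell_0)/4\ge(1-v_jv_j')/8$. The sum in the statement is at least the average of $d$ over all lines, which is at least its average over all points.
\end{proof}

\begin{lemma}\label{lem:independent}
Draw $N$ independent words $j_1\cdots j_H$ with law $\varpi^{\otimes H}$. With probability at least $1-N^2M^{-H/5}$, the $N$ tensors $j_1\otimes\dots\otimes j_H\in E^{\otimes H}$ are linearly independent.
\end{lemma}

\begin{proof}
Choose a uniform direction. For each other coordinate, choose a uniform ordered list of $q$ distinct elements of $\FF$. This gives a grid of $n=q^{q-1}\ge M^{1/5}$ parallel lines, each of which is uniformly distributed. By Lagrange interpolation, the restrictions of a polynomial to these lines can be prescribed freely, so the sum of their spaces $E_\ell$ is direct. Picking a uniform nonzero element in each space gives $n$ linearly independent letters, each with law $\varpi$.

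The tensor products of $H$ independent copies of this family are $n^H$ linearly independent tensors. Each of them is distributed as the tensor of a random word. A fixed subspace of dimension less than $N$ contains fewer than $N$ of them, so it has probability at most $Nn^{-H}$. We apply this to the span of the preceding tensors, for each of the $N$ words.
\end{proof}

\subsection{Construction of the game}

The state space consists of an absorbing state $\partial$ and of the triples $(q,w,y)$, where $q$ is as above, $w$ is a finite word on the corresponding alphabet, and $y\in\{-1,1\}$. The index $q$ never changes, and we omit it. The action of player 1 is $a=(\iota,\alpha)\in\{0,1\}^2$, and that of player 2 is $b=(\sigma,\beta)\in\{-1,1\}\times\{0,1\}$. The dynamics is deterministic:
\[
(jw,y)\longmapsto(w,\sigma)\quad(j\in\Omega),\qquad(\emptyset,y)\longmapsto\partial .
\]
The agents interact only through the three means $\bar\alpha,\bar\beta,\bar y$. That is, $\phi(z,z')=\frac12(\alpha',\beta',y')$, with $y=0$ at $\partial$.

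The \emph{tests} are the following functions of $(J,\sigma,j,y)$, where $J,j\in\Omega$:
\begin{gather*}
g_1=\tfrac12\big(\one_{J=j}\,\sigma y-\varpi(j)\big),\qquad g_2=-\one_{J=j,\ \sigma\ne y},\\
g_{\ell,f}=\frac1{2M}\Big(1+\one_{J\in E_\ell}\frac{\sigma\,(-1)^{J(f)}}{\varpi(J)}\Big),
\end{gather*}
with one test $g_{\ell,f}$ for each line $\ell$ and each restriction $f$. There are at most $M$ tests, and they take values in $[-1,1]$.

Player 2 uses $\bar\beta$ to select a letter, and player 1 uses $\bar\alpha$ to select a test. For a set $I$ with $|I|\le M$, enumerate $I$ and define $\psi:\RR\to\cP(I)$ as follows. It equals the Dirac mass at the $i$-th element on the \emph{plateau} $[\frac{2i-2}{2M},\frac{2i-1}{2M}]$. It is affine between consecutive plateaus and constant beyond them. It is $4M$-Lipschitz for the $\ell^1$ norm. We use this construction for the letters and for the tests, and we set
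\[
c=\begin{cases}
\dfrac{\iota}{12M}\displaystyle\sum_{J,g}\psi_J(\bar\beta)\,\psi_g(\bar\alpha)\,g(J,\sigma,j,y)&\text{at the state }(jw,y),\\[3mm]
-\dfrac{(1-|\bar y|)^+}{48M^3}&\text{at the state }(\emptyset,y),\\[2mm]
0&\text{at }\partial .
\end{cases}
\]
Since $8\sqrt2\le12$, Assumption~\ref{ass:main} holds with $k=3$ and $L=1$. Let $\mu_{q,H}$ be the law under which $w\sim\varpi^{\otimes H}$ and $y$ is an independent uniform sign.

\subsection{Value with finitely many agents}

\begin{proposition}\label{prop:finite}
If $N\ge2M$ and $H<T\le\infty$, then $\int V_T^N\,d\mu_{q,H}^{\otimes N}\ge-(H+1)N^2M^{-H/5}$.
\end{proposition}

\begin{proof}
Call a configuration \emph{interpolable} if all words have the same length $l$ and there is a multilinear form $\Theta:E^l\to\FF_2$ such that $y^i=(-1)^{\Theta(w^i)}$ for all $i$. For $l=0$ this means that all signs are equal. We show by induction on $l$ that the value of an interpolable configuration is nonnegative, for every horizon. This is clear for $l=0$.

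Let $l\ge1$. Player 2 draws $J\sim\varpi$ and places $\bar\beta$ in the plateau of $J$, which is possible because $N\ge2M$. To an agent at $(jw,y)$ she gives the sign $\sigma=(-1)^{\Theta(J,w)}$. The new configuration is interpolable, with the form $\Theta(J,\cdot)$.

For each agent, $\sigma=y$ when $J=j$. Thus $\EE g_1=0$ and $g_2=0$. The map $\Theta(\cdot,w)$ is linear on $E$, so $\Theta(J,w)=J(p_w)$ for some polynomial $p_w$. Hence
\[
\EE g_{\ell,f}=\frac1{2M}\sum_{i\in E_\ell}(-1)^{i(p_w|_\ell-f)}\ge0 .
\]
The actions of player 1 do not depend on $J$. So the expected utility of this stage is nonnegative, which completes the induction.

If the tensors in Lemma~\ref{lem:independent} are linearly independent, the initial configuration is interpolable whatever the signs. Otherwise its value is at least $-(H+1)$.
\end{proof}

\subsection{Value with infinitely many agents}

Say that $\mu$ has \emph{length} $l$ if its word has law $\varpi^{\otimes l}$. We then measure its disagreement by
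\[
\Psi(\mu)=\sum_w\varpi(w)\,\kappa(w),\qquad\kappa(w)=\min\Big\{\mu(1|w),\ \mu(-1|w),\ \frac1{2M}\Big\},
\]
where $\mu(y|w)$ is the conditional law of the sign. Note that $\Psi(\mu_{q,H})=1/(2M)$.

\begin{proposition}\label{prop:infinite}
If $\mu$ has length $l$ and $l<T\le\infty$, then
\[
V_T(\mu)\le-\Big(\frac\gamma{64}\Big)^l\,\frac{\Psi(\mu)}{24M^3}.
\]
\end{proposition}

\begin{proof}
For $l=0$ this follows from $(1-|\bar y|)/2\ge\Psi(\mu)$. Let $l\ge1$. Since $V_T=\val(QV_{T-1})$, it suffices to find a good reply to each mixed action of player 2.

Fix such a mixed action. Draw the rule $\rho$ from it, and then a letter $J$ with law $\psi(\bar\beta)$. The next distribution $\mu'$ is determined by $\rho$ and has length $l-1$. For $x=(jw,y)$, let $\sigma_x$ be a sign drawn from $\rho(\cdot|x)$, conditionally on $(\rho,J)$. Define
\[
G_g(x)=\EE\,g(J,\sigma_x,j,y),\qquad\eta=\sum_g\int G_g^-\,d\mu,
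\]
where $G^-=\max(-G,0)$.

\smallskip
\emph{Step 1: the reply.} Player 1 picks a test with $\int G_g^-\,d\mu\ge\eta/M$. She places $\bar\alpha$ in its plateau, and she takes $\iota=1$ exactly where $G_g<0$. The expected utility of this stage is then at most $-\eta/(12M^2)$.

\smallskip
\emph{Step 2: opposite signs remain in conflict.} Call $x$ \emph{good} if $G_g(x)\ge-1/(64M)$ for all tests. The other states have total mass at most $64M\eta$. For a good state $x=(jw,y)$, let
\[
v^x_i=\frac{32}{33}\cdot\frac{\EE[\sigma_x\one_{J=i}]}{\varpi(i)},\qquad i\in\Omega .
\]
The tests $g_{\ell,f}$ show that $v^x$ is locally consistent. The test $g_1$ and the bound $\varpi(j)\ge1/M$ show that $y\,v_j^x>0$.

Suppose that $x=(jw,1)$ and $x'=(jw,-1)$ are both good, and let $u\in\{-1,1\}^\Omega$ be deterministic. Since $(1-u_iv^x_i)(1-u_iv^{x'}_i)\ge0$ and $v_j^xv_j^{x'}<0$, Lemma~\ref{lem:code} gives
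\[
\sum_i\varpi(i)\big(2-u_iv^x_i-u_iv_i^{x'}\big)\ge\sum_i\varpi(i)\big(1-v_i^xv_i^{x'}\big)\ge\frac18 .
\]
Moreover $\EE[\sigma_xu_J]=\frac{33}{32}\sum_i\varpi(i)u_iv_i^x\le\sum_i\varpi(i)u_iv^x_i+\frac1{32}$, and the same holds for $x'$. Therefore
\begin{equation}\label{eq:conflict}
\PP(\sigma_x\ne u_J)+\PP(\sigma_{x'}\ne u_J)\ge\frac1{32}.
\end{equation}

\smallskip
\emph{Step 3: the new disagreement.} Fix a word $w$ of length $l-1$. For each letter $j$, choose a sign $u_j$ with $\mu(u_j|jw)\ge1/2$. Consider the random variables
\begin{align*}
\Delta(w)&=\frac12\sum_j\varpi(j)\,\kappa(jw)\sum_y\rho(\sigma\ne u_J\,|\,jw,y),\\
e(w)&=\varpi(J)\sum_y\mu(y|Jw)\,\rho(\sigma\ne y\,|\,Jw,y).
\end{align*}
We have $\Delta(w)\le1/(2M)$. Since $\kappa(jw)\le\mu(y|jw)$ for both signs, $\mu'(-u_J|w)\ge\Delta(w)$. Counting only the agents that come from the state $(Jw,u_J)$, we also get
\[
\mu'(u_J|w)\ge\frac{\varpi(J)}2-e(w)\ge\frac1{2M}-e(w).
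\]
Hence the function $\kappa'$ associated with $\mu'$ satisfies $\kappa'(w)\ge\Delta(w)-e(w)$.

By the definition of $g_2$, $\EE\sum_w\varpi(w)e(w)=\int G_{g_2}^-\,d\mu\le\eta$. The words $jw$ for which one of the two states is not good contribute at most $64M\eta$ to $\Psi(\mu)$. For the other words we use \eqref{eq:conflict}. This gives
\[
\EE\,\Psi(\mu')\ge\frac{\Psi(\mu)-64M\eta}{64}-\eta\ge\frac{\Psi(\mu)}{64}-2M\eta .
\]

\smallskip
\emph{Step 4: conclusion.} By Step 1 and the induction hypothesis, the expectation of $QV_{T-1}$ under the reply is at most
\[
-\frac\eta{12M^2}-\frac{\gamma\,(\gamma/64)^{l-1}}{24M^3}\Big(\frac{\Psi(\mu)}{64}-2M\eta\Big)\le-\Big(\frac\gamma{64}\Big)^l\frac{\Psi(\mu)}{24M^3}.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
The game constructed above has the following properties.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1]$ and every finite $T\ge200$, we have $\cE_T(N)\ge N^{-200/T}$ for all large $N$.
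\item[(ii)] For every $\gamma\in(0,1)$, we have $\cE_\infty(N)\ge\exp\big(-27\sqrt{\log(64/\gamma)\log N}\big)$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $H=T-1$ in case (i), and $H=\lceil(180\log N/\log(64/\gamma))^{1/2}\rceil$ in case (ii). In both cases $H\ge199$ for large $N$, and $(\log N)/H\to\infty$. Let $q$ be the smallest power of two such that $M^H\ge N^{15}$. For large $N$ we have $q\ge8$, and then halving $q$ divides $\log M$ by at most $3$. Thus $M\le N^{45/H}\le N/2$. Propositions~\ref{prop:finite} and~\ref{prop:infinite} give
\begin{equation}\label{eq:gap}
\int V_T^N\,d\mu_{q,H}^{\otimes N}-V_T(\mu_{q,H})\ge\frac1{48}\Big(\frac\gamma{64}\Big)^HN^{-180/H}-\frac{H+1}N .
\end{equation}
Assertion (i) follows from $180/(T-1)<200/T\le1$, and (ii) from $2\sqrt{180}<27$.
\end{proof}

For fixed $L\ge1$ and $\gamma\le1/2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} also agree on the role of the discount: both exponents are of order $\sqrt{\log(1/\gamma)\log N}$. Only finitely many states can be reached from $\mu_{q,H}$. So these are also the best rates that hold uniformly over games with finite state spaces.

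\begin{remark}
In \eqref{eq:gap} the initial law depends on $N$. A common noise removes this dependence along a subsequence. Take $T=\infty$ and a rapidly increasing sequence $N_i$, with associated parameters $q_i,H_i,M_i$. Add an initial state with zero utility. From it, the common noise selects $i\ge1$ with probability $2^{-i}$, and each agent then moves according to $\mu_{q_i,H_i}$. The difference of the two values at this state is $\gamma\sum_i2^{-i}d_i(N)$, where $d_i(N)$ is the left side of \eqref{eq:gap} for $(q_i,H_i)$.

For $j<i$ the play ends after $H_j+1$ stages, so $|d_j(N_i)|$ is algebraically small in $N_i$ by Theorem~\ref{thm:upper}. For $j>i$ we have $|d_j(N_i)|\le2/((1-\gamma)M_j)$. If $N_i$ grows fast enough, the difference at $N=N_i$ is therefore at least $\exp(-28\sqrt{\log(64/\gamma)\log N_i})$. Thus an algebraic rate fails even for one game and one initial state.
\end{remark}

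\section{Connection with games with separate control}\label{sec:separate}

In this section, we show that the slow rate needs both players to act on the same agent at the same time. We impose the following condition, which covers two coalitions interacting through their means.

\begin{assumption}\label{ass:separate}
We have $\phi(z,z')=\phi(z')$. There is a Borel partition $X=X_1\cup X_2$ such that $\phi,c,P$ do not depend on $b$ when $x\in X_1$, and do not depend on $a$ when $x\in X_2$.
\end{assumption}

Fix $N\ge2$. For a countable class $\cG$ of Borel functions bounded by $1$, let
\[
\|\nu\|_\cG=\sup_{g\in\cG}\Big|\int g\,d\nu\Big|,\qquad R(\cG)=\sup_{s^1,\dots,s^N}\EE\sup_{g\in\cG}\Big|\frac1N\sum_{i=1}^N\varsigma_i\,g(s^i)\Big|,
\]
where the $\varsigma_i$ are independent uniform signs. We recall three standard facts \cite{BLM}.
\begin{enumerate}
\item[(a)] For $N$ independent variables with average law $\mu$, $\EE\|\mu_{\ul s}-\mu\|_\cG\le2R(\cG)$.
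\item[(b)] For a union of $n$ classes, $R$ exceeds the largest of their values of $R$ by at most $\sqrt{2\log n/N}$.
\item[(c)] Convex combinations, changes of sign and multiplication by a fixed indicator do not increase $R$. Taking absolute values at most doubles it.
\end{enumerate}

\begin{proposition}\label{prop:separate}
Under Assumption~\ref{ass:separate}, there is $C$ depending only on $k,L,|A|,|B|$ such that $\cE_T(N)\le C^T\sqrt{\log N/N}$. If $\gamma<1$, then $\cE_\infty(N)=O(N^{-\theta})$ for some $\theta>0$.
\end{proposition}

\begin{proof}
Let $\delta=\sqrt{\log N/N}$. Below, $C_0$ is a constant depending only on $k,L,|A|,|B|$, and $C$ is chosen large compared with $C_0$. We construct symmetric classes $\cG_t$ on $X$ such that
\begin{equation}\label{eq:classes}
|V_t(\mu)-V_t(\mu')|\le C^t\|\mu-\mu'\|_{\cG_t},\qquad R(\cG_t)\le C^t\delta ,
\end{equation}
starting from $\cG_0=\{0\}$. Let $\cH_t$ consist, up to sign, of the coordinates of $\phi$, of the functions $c(\cdot,m)$, and of the functions
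\[
z\longmapsto\int_0^1\!\!\int g_e(x')\,P(dx'|z,m,e)\,de .
\]
Here $m$ is a rational point of the unit ball, and $e\mapsto g_e\in\cG_t$ is a step function with dyadic endpoints. Such step functions approximate in measure any measurable choice of $g_e$. To compare $\xi$ and $\xi'$, we first keep the mean $m$ fixed, and then change it using Assumption~\ref{ass:main}. This gives
\begin{equation}\label{eq:QV}
|QV_t(\xi)-QV_t(\xi')|\le C_0C^t\|\xi-\xi'\|_{\cH_t}.
\end{equation}
For fixed $m$, the last family in $\cH_t$ has $R\le R(\cG_t)$, by Jensen's inequality. We replace $m$ by a point of an $N^{-1/2}$-net with at most $(3\sqrt N)^k$ elements and use (b). This gives $R(\cH_t)\le R(\cG_t)+C_0\delta$.

Let $\cG_{t+1}$ consist of the functions $\pm\one_{X_1}\max_ag$ and $\pm\one_{X_2}\max_bg$, where $g$ is a rational convex combination of elements of $\cH_t$. By (c) and the identity $2\max(u,v)=u+v+|u-v|$, we have $R(\cG_{t+1})\le C_0R(\cH_t)$. The rules form a weakly compact subset of $L^2(\mu')^A$. So, for every rule $\pi$, Sion's theorem gives
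\begin{align*}
\min_{\pi'}\big\|\one_{X_1}(\mu\otimes\pi-\mu'\otimes\pi')\big\|_{\cH_t}
&=\sup_{g\in\operatorname{conv}\cH_t}\Big(\int_{X_1}g\,d(\mu\otimes\pi)-\int_{X_1}\max_ag\,d\mu'\Big)\\
&\le\|\mu-\mu'\|_{\cG_{t+1}}.
\end{align*}
The same holds for player 2 on $X_2$, and with $\mu,\mu'$ exchanged. Thus every rule at one of the two distributions has a counterpart at the other, \emph{which does not depend on the opponent's rule}. By \eqref{eq:QV}, passing to counterparts changes the payoff by at most $2C_0C^t\|\mu-\mu'\|_{\cG_{t+1}}$. The same bound then holds for the values in mixed actions. This proves \eqref{eq:classes} for $t+1$.

We now apply (a), once to the transitions and once to $\ul z$. By \eqref{eq:classes} and \eqref{eq:QV}, inequality \eqref{eq:step2} holds for $U=V_t$ with right side $C^{2t+2}\delta$. As in \eqref{eq:implement}, it follows that $\|\cT^N\widehat V_t-\widehat V_{t+1}\|\le C^{2t+2}\delta$. We sum over $t<T$, apply (a) to the initial sample, and enlarge $C$. For $T=\infty$, we truncate at a small multiple of $\log N$.
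\end{proof}

\begin{remark}
Consider a game on a shared population with $\phi(z,z')=\phi(z')$. In its \emph{upper} version, player 2 sees the actions of player 1 before choosing hers. We can split each stage in two, with intermediate states $(x,a)$ and discount $\sqrt\gamma$. The resulting game satisfies Assumption~\ref{ass:separate}, and the same is true of the \emph{lower} version. So the upper and lower values converge at the rate of Proposition~\ref{prop:separate}, including in the game of Section~\ref{sec:lower}. The mixed value lies between them. It therefore converges at that rate whenever the upper and lower mean-field values coincide.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have justified the mean-field limit of zero-sum games in which two decision makers share a population, for nonlinear models with finite action sets, a common noise and an arbitrary standard Borel state space. The limiting game has a value in mixed strategies and yields approximate saddle points for $N$ agents. The worst-case rate is $N^{-\Theta(1/T)}$ over a finite horizon and $\exp(-\Theta(\sqrt{\log N}))$ under discounting. We have not determined the best constants in these exponents. General-sum games also remain open, since our upper bound relies on fixing an optimal mixed action of the opponent.

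\end{document}
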